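\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LZ}{\mathrm{LZ}}
\newcommand{\Pe}{\hat{P}_e}

\begin{document}

\title{A Short Proof of the Individual-Sequence Fano Inequality\\
for Block Finite-State Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav recently bounded the symbol-error frequency of a block finite-state
decoder from below in terms of the conditional Lempel--Ziv (LZ) complexity of
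the channel input given the output, and deduced a channel coding converse. His
proof passes through empirical block entropies and imports the converse theorem
for finite-state compression with side information. We give a short,
self-contained proof that uses neither. After rescaling, the conditional LZ
complexity is exactly a conditional entropy of a phrase index drawn uniformly
from the parsing, and the chain rule splits this entropy into three elementary
terms. For fixed finite alphabets, a decoder with $s$ states and block length
$m$, and a parsing restarted every $k$ symbols, the redundancy is
$O((m+\log s)/\log k)$, uniformly in the sequence length. The converse for
deterministic codes with such decoders follows in a few lines. For completeness,
we also prove the direct part, for randomized codes, symbol-wise channels and
noise sets closed under $k$-block permutations, with a rate back-off of
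$O(\log\log k/\log k)$. Examples show that two assertions of the original paper
need correction: $k/m\to\infty$ does not make the redundancy vanish, and at
fixed $k$ the direct part can fail without a back-off.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background and Motivation}

Suppose that a random variable $X$ with $\alpha$ possible values is guessed from
an observation $Y$ with error probability $P_e$. By Fano's
inequality~\cite{Fano61},
\begin{equation}
\label{eq:classical}
  H(X|Y)\le\phi(P_e),\qquad \phi(p)\dfn h_2(p)+p\log(\alpha-1),
\end{equation}
with $h_2$ the binary entropy. Merhav~\cite{Merhav26} found a counterpart for
deterministic sequences $x^n$ and $y^n$. In it, $P_e$ becomes the fraction $\Pe$
of symbols that a block finite-state decoder gets wrong, and $H(X|Y)$ becomes
$\bar\rho_k(x^n|y^n)$, the conditional LZ complexity averaged over blocks of
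length $k$. This inequality and the resulting channel coding converse form the
main theorem of that paper~\cite[Theorem~5.2]{Merhav26}.

The proof in~\cite{Merhav26} bounds an empirical block entropy and then appeals
to a separate theorem that compares this entropy with $\bar\rho_k$. The
comparison can be avoided because $\bar\rho_k$ is already a conditional entropy.
Its defining sum, of the form $\sum_w c_w\log c_w$, is proportional to the
uncertainty about the position of a random phrase once its block and its
$y$-component are known. Fano's argument can be run on that phrase directly.

\subsection{Main Contributions}

The alphabets are finite, and constants in $O(\cdot)$ depend only on their sizes.

\medskip\noindent
\textbf{1. A direct proof of the Fano inequality (Theorem~\ref{thm:fano}).}
For a decoder with $s$ states and block length $m$, and for all sequences whose
length $n$ is divisible by $k$ and $m$,
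\[
  \phi(\Pe)\ge\bar\rho_k(x^n|y^n)-\Gamma .
\]
The redundancy $\Gamma$ is explicit and does not depend on $n$. It is
$O((m+\log s)/\log k)$, and it is also at most $(\log s)/m+O(m/\log k)$. The
inequality of~\cite{Merhav26} follows, with two of its error terms removed
(Remark~\ref{rem:compare}). The same argument yields the empirical-entropy and
difference-distortion versions.

\medskip\noindent
\textbf{2. The coding theorem (Theorems~\ref{thm:converse}
and~\ref{thm:direct}).}
The converse, for deterministic codes, block finite-state decoders and arbitrary
channels and noise sets, follows by a count of types. We also give a
self-contained proof of the direct part, for randomized codes, symbol-wise
channels and noise sets closed under $k$-block permutations. It loses
$O(\log\log k/\log k)$ in rate relative to the LZ capacity $C_k(\calN)$.

\medskip\noindent
\textbf{3. Two corrections (Section~\ref{sec:examples}).}
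Our theorems depart from the wording of~\cite{Merhav26} in two places where that
wording is too strong. First, the redundancy is said there to vanish when $m$,
$k/m$ and $(\log n)/m$ tend to infinity with $s$ fixed, whereas we require
$m=o(\log k)$. Second, the direct part is stated there for every rate below
$C_k(\calN)$ at fixed $k$. We give counterexamples to both stronger assertions.

\subsection{Related Work}

\noindent\emph{(i) The original proof.}
The argument of~\cite{Merhav26} applies~\eqref{eq:classical} to each coordinate
of an empirical $m$-block, averages by concavity, and removes the decoder state.
It then quotes the conditional form of a sandwich bound
from~\cite[Theorem~2]{Merhav25}. That bound is proved by constructing a Shannon
code, realizing it as an information-lossless finite-state encoder, and invoking
the converse of Ziv and Lempel~\cite[Theorem~1]{ZL78}, or its extension to side
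information~\cite{Merhav00}. A second route, by predictive coding, is sketched
in~\cite[Remark~5.1]{Merhav26} and also rests on~\cite{Merhav00}. Our proof is
about as long as the empirical-entropy part of the original argument alone, and
it needs no source code, encoder or compression converse.

\medskip\noindent\emph{(ii) Ziv's inequality.}
The closest technique is Ziv's inequality, which bounds LZ complexity by the
negative log-likelihood under a finite-state model; see~\cite{Ziv85},
\cite[Section~13.5]{CT06}, and the conditional version of Lomnitz and
Feder~\cite{LF12}. Our use of Gibbs' inequality is the Jensen step of those
proofs, and the analysis in~\cite{CT06} already treats the length and context of
a phrase as random variables. To apply Ziv's inequality here, one would first
build a model that imitates the decoder, including its look-ahead within a
block, and then sort the phrases by the states of that model. We condition on
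the decoded phrase instead. A memoryless model then suffices, and the decoder
enters only through the number of values that the decoded phrase can take.

\medskip\noindent\emph{(iii) Prediction.}
Feder, Merhav and Gutman~\cite{FMG92} related the error frequency of
finite-state predictors to compressibility. Turning an estimate into a
probability assignment centered on it, as we do in Lemma~\ref{lem:phrase}, is a
standard device; it is applied to finite-state predictors
in~\cite[Section~5]{MerhavKraft}.

\medskip\noindent\emph{(iv) The coding arguments.}
The type count in the converse and the random coding scheme are those
of~\cite{Merhav26}. Lemma~\ref{lem:kraft} is in essence due to
Ziv~\cite{Ziv85}; see also~\cite{UK03}. We prove it by counting dictionaries, so
that no property of the conditional LZ code has to be quoted.

\subsection{Paper Organization}

Section~\ref{sec:model} contains the definitions. Section~\ref{sec:fano} proves
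the Fano inequality, and Section~\ref{sec:capacity} proves the converse and the
direct part. Section~\ref{sec:discussion} takes limits and presents the
counterexamples. We do not treat the source-channel application
of~\cite{Merhav26}.

\section{Model, Notation, and Background}
\label{sec:model}

\subsection{Channel and Decoder}

The input, output and noise alphabets $\calX$, $\calY$ and $\calV$ are finite,
with $\alpha=|\calX|\ge2$ and $\beta=|\calY|$. Logarithms are binary, and
$x_i^j$ stands for $(x_i,\ldots,x_j)$. The positive integers $k$ and $m$ both
divide $n$; neither needs to divide the other. A channel is any map
$q:\calX^n\times\calV^n\to\calY^n$. The noise $v^n$ lies in a nonempty set
$\calN\subseteq\calV^n$, and the output is $y^n=q(x^n,v^n)$.

A \emph{block finite-state decoder} with block length $m$ and $s$ states starts
from a fixed state $z_0$ and computes
\begin{equation}
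\label{eq:decoder}
  \hat x_{im+1}^{im+m}=f(z_i,y_{im+1}^{im+m}),\qquad
  z_{i+1}=g(z_i,y_{im+1}^{im+m}),\qquad 0\le i<n/m,
\end{equation}
where $f$ and $g$ are arbitrary. Its error frequency is
$\Pe\dfn|\{t:\hat x_t\ne x_t\}|/n$. The function $\phi$ of~\eqref{eq:classical}
increases on $[0,1-1/\alpha]$.

\subsection{Conditional LZ Complexity}

The incremental parsing~\cite{ZL78} cuts $(x_1,y_1),\ldots,(x_k,y_k)$ into
phrases. Each phrase is the shortest nonempty prefix of the unparsed part that
is not an earlier phrase. If the block ends before such a prefix is found, the
remainder counts as a final phrase. Thus the phrases are distinct, except that
the last may repeat an earlier one. Let $c_w$ be the number of phrases whose
$y$-component is the word $w$. Following Ziv~\cite{Ziv85},
define\footnote{The text of~\cite{Merhav26} mentions a parsing of $y$ alone, but
the results it relies on~\cite{Ziv85,Merhav25} use the $y$-components of the
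joint phrases, as we do. Omitting a repeated final phrase lowers $\rho_\LZ$ by
at most $(\log(ek))/k$. Under that convention Theorems~\ref{thm:fano}
and~\ref{thm:converse} hold unchanged, and this amount is added to $\eta_k$ in
Section~\ref{sec:direct}.}
\begin{equation}
\label{eq:rho}
  \rho_\LZ(x^k|y^k)\dfn\frac1k\sum_w c_w\log c_w,\qquad
  \bar\rho_k(x^n|y^n)\dfn\frac kn\sum_{i=0}^{n/k-1}
  \rho_\LZ(x_{ik+1}^{ik+k}|y_{ik+1}^{ik+k}).
\end{equation}

Let $k\gamma_k$ be the largest number of phrases that a block of length $k$ can
have. As is well known~\cite{LZ76}, $\gamma_k=O(1/\log k)$. Indeed, for $k\ge2$
put $L=\lceil\log k/(2\log(\alpha\beta))\rceil$. At most
$(\alpha\beta)^L\le\alpha\beta\sqrt k$ phrases are shorter than $L$, and there
are at most $k/L$ others, so
\begin{equation}
\label{eq:gamma}
  \gamma_k\le\frac{2\log(\alpha\beta)}{\log k}+\frac{\alpha\beta}{\sqrt k}.
\end{equation}

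\section{Fano's Inequality for Individual Sequences}
\label{sec:fano}

\subsection{Basic Form}

Partition $\{1,\ldots,n\}$ into $c$ nonempty intervals in any way, and let $J$
be the index of one of them, chosen uniformly at random. Let $X$, $Y$ and
$\hat X$ be the words that $x^n$, $y^n$ and $\hat x^n$ spell on interval $J$.
The sequences are fixed, so $J$ is the only source of randomness.

\begin{lemma}[Fano's inequality for a random interval]
\label{lem:phrase}
For all $x^n,\hat x^n\in\calX^n$ and every such partition,
\[
  cH(X|\hat X)\le n\phi(\Pe).
\]
\end{lemma}

\begin{proof}
For $a,b\in\calX$, let $W(a|b)$ equal $1-\Pe$ if $a=b$ and $\Pe/(\alpha-1)$
otherwise. Extend $W$ multiplicatively to pairs of words of equal length. Then
$W(\cdot|\hat X)$ is a probability distribution on the words of length
$|\hat X|=|X|$. By Gibbs' inequality (the nonnegativity of relative entropy),
\begin{equation}
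\label{eq:gibbs}
  cH(X|\hat X)\le c\,\E[-\log W(X|\hat X)]
  =-\sum_{t=1}^n\log W(x_t|\hat x_t)=n\phi(\Pe).
\end{equation}
Every $W(x_t|\hat x_t)$ that occurs is positive, even if $\Pe$ is $0$ or $1$.
\end{proof}

\subsection{The Inequality in LZ Terms}

\begin{theorem}[Individual-sequence Fano inequality]
\label{thm:fano}
Let $k$ and $m$ divide $n$, and let $x^n\in\calX^n$ and $y^n\in\calY^n$. If
$\hat x^n$ is produced from $y^n$ by a decoder~\eqref{eq:decoder} with block
length $m$ and $s$ states, then
\begin{equation}
\label{eq:fano}
  \phi(\Pe)\ge\bar\rho_k(x^n|y^n)-\Gamma,\qquad
  \Gamma\dfn\gamma_k(1+2m\log\alpha)
  +\min\Bigl\{\gamma_k,\frac1m\Bigr\}\log s .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: The complexity is an entropy.}
Take as intervals the $c\le n\gamma_k$ phrases of all the $k$-blocks, and let
$B$ be the $k$-block containing phrase $J$. Given $B=i$ and $Y=w$, the index $J$
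is uniform over the $c_{i,w}$ phrases of block $i$ with $y$-component $w$. Hence
\[
  cH(J|B,Y)=\sum_{i,w}c_{i,w}\log c_{i,w}=n\bar\rho_k(x^n|y^n).
\]

\textbf{Step 2: The chain rule.}
Reveal first $\hat X$, then $X$, then $J$. Since dropping conditions cannot
decrease entropy,
\begin{equation}
\label{eq:chain}
  n\bar\rho_k(x^n|y^n)\le cH(\hat X|Y)+cH(X|\hat X)+cH(J|B,X,Y).
\end{equation}
The middle term is at most $n\phi(\Pe)$ by Lemma~\ref{lem:phrase}. The last is
at most $c$, because a phrase occurs at most twice in the parsing of its block.

\textbf{Step 3: The decoder.}
Any interval consists of a head shorter than $m$, a run of complete decoder
blocks, and a tail shorter than $m$, some of which may be empty. So $\hat X$ is
determined by $Y$, by its own head and tail, and by the decoder state at the
start of the run. There are fewer than $\alpha^m$ words over $\calX$ of length
less than $m$. Given $Y$, therefore, $\hat X$ has at most $s\alpha^{2m}$
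possible values, and at most $\alpha^{2m}$ if $|Y|<m$, since the run is then
empty. At most $\min\{c,n/m\}$ phrases have length $m$ or more, so
\[
  cH(\hat X|Y)\le 2mc\log\alpha+\min\{c,n/m\}\log s .
\]
Substitute in~\eqref{eq:chain}, divide by $n$, and use $c/n\le\gamma_k$.
\end{proof}

\begin{remark}[Comparison of redundancies]
\label{rem:compare}
The redundancy in~\cite[Theorem~5.2]{Merhav26} is
\[
  \Gamma_0=\frac{\log s}{m}+\frac1m
  +\frac{2(m+1)(\alpha\beta)^{m+1}}{n}\log\frac nm
  +\epsilon_2\bigl(k,(\alpha\beta)^{2m}\bigr),
\]
where $\epsilon_2(k,S)$ is a function tending to zero as $k\to\infty$ for fixed
$S$. Since $\Gamma\le(\log s)/m+\gamma_k\log(2\alpha^{2m})$,
Theorem~\ref{thm:fano} gives that statement with
$\epsilon_2(k,S)=\gamma_k\log(2S)$ and with the two middle terms deleted. For
comparison, the Ziv--Lempel converse from which $\epsilon_2$ originates costs
$\log(4S^2)$ bits per phrase. Unlike $\Gamma_0$, the quantity $\Gamma$ tends to
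zero as $k\to\infty$ for every fixed decoder, even when $m=1$.
\end{remark}

\subsection{Empirical Entropies and Difference Distortion Measures}

The other Fano inequalities of~\cite{Merhav26} correspond to other choices of
the partition and of $W$.

If the intervals are the $n/m$ decoder blocks, then $H(X|Y)/m$ is the normalized
empirical conditional entropy $\hat H_m(x^n|y^n)$, and Lemma~\ref{lem:phrase}
is~\cite[Theorem~3.1]{Merhav26}. Heads and tails are now absent, so
$H(\hat X|Y)\le\log s$. The bound $H(X|Y)\le H(\hat X|Y)+H(X|\hat X)$ becomes
\begin{equation}
\label{eq:empirical}
  \hat H_m(x^n|y^n)\le\phi(\Pe)+\frac{\log s}{m},
\end{equation}
which is~\cite[Theorem~3.2]{Merhav26}.

Next let $\calX$ be an abelian group and $\Delta:\calX\to[0,\infty)$. Put
$\bar\Delta=\frac1n\sum_t\Delta(x_t-\hat x_t)$, and let $\Phi(D)$ be the largest
entropy of a distribution on $\calX$ under which $\Delta$ has mean at most $D$.
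Take $W(a|b)=Q(a-b)$, where $Q$ is the empirical distribution of the differences
$x_t-\hat x_t$. The sum in~\eqref{eq:gibbs} is then
$nH(Q)\le n\Phi(\bar\Delta)$. Thus $\Phi(\bar\Delta)$ may replace $\phi(\Pe)$
in both~\eqref{eq:fano} and~\eqref{eq:empirical}. The latter
gives~\cite[Theorem~3.3]{Merhav26}.

\section{LZ Channel Capacity}
\label{sec:capacity}

\subsection{Definition and Converse}

The \emph{$k$-type} of $x^n$ is the empirical distribution of its $N=n/k$
blocks. Let $\hat H_k(x^n)$ be the entropy of this distribution divided by $k$,
and let $\calT(x^n)$ be the set of sequences with the same $k$-type. There are
at most $(N+1)^{\alpha^k}$ types, and
\begin{equation}
\label{eq:types}
  e^{-n/k}\,2^{n\hat H_k(x^n)}\le|\calT(x^n)|\le2^{n\hat H_k(x^n)}.
\end{equation}
The upper bound is standard~\cite[Section~11.1]{CT06}. For the lower bound,
write $|\calT(x^n)|=N!/\prod_aN_a!$, where $N_a$ counts the blocks equal to $a$,
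and use $N!\ge(N/e)^N$ and $N_a!\le N_a^{N_a}$.

\begin{definition}[LZ capacity~\cite{Merhav26}]
With $r(x^n)\dfn\max_{v^n\in\calN}\bar\rho_k(x^n|q(x^n,v^n))$, set
\begin{equation}
\label{eq:capacity}
  C_k(\calN)\dfn\max_{x^n\in\calX^n}\bigl[\hat H_k(x^n)-r(x^n)\bigr].
\end{equation}
\end{definition}

\begin{theorem}[Converse]
\label{thm:converse}
Let $q$ and $\calN$ be arbitrary, and let $k$ and $m$ divide $n$. Suppose that a
codebook of $2^{nR}$ distinct words and a decoder~\eqref{eq:decoder} with block
length $m$ and $s$ states have $\Pe\le\delta\le1-1/\alpha$ for every codeword
and every $v^n\in\calN$. Then
\[
  R\le C_k(\calN)+\phi(\delta)+\Gamma+\tau,\qquad
  \tau\dfn\frac{\alpha^k}{n}\log\Bigl(\frac nk+1\Bigr).
\]
\end{theorem}

\begin{proof}
Some $k$-type contains at least $2^{n(R-\tau)}$ codewords. Let $x^n$ be one of
them. By~\eqref{eq:types}, \eqref{eq:capacity} and Theorem~\ref{thm:fano}, in
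that order,
\[
  R-\tau\le\hat H_k(x^n)\le C_k(\calN)+r(x^n)
  \le C_k(\calN)+\phi(\delta)+\Gamma.\qedhere
\]
\end{proof}

The error hypothesis was used for one codeword only. The term $\tau$ vanishes as
$n\to\infty$ for fixed $k$. It is the $o(1)$ term that is absorbed into
$\Gamma_0$ at the end of the proof of~\cite[Theorem~5.2]{Merhav26}.

\subsection{Achievability}
\label{sec:direct}

Put $\eta_k\dfn\gamma_k[\alpha\beta+\log(e/\gamma_k)]$. By~\eqref{eq:gamma},
$\eta_k=O(\log\log k/\log k)$.

\begin{lemma}[Kraft-type inequality]
\label{lem:kraft}
For every $y^k\in\calY^k$,
\[
  \sum_{x^k\in\calX^k}2^{-k\rho_\LZ(x^k|y^k)}\le2^{k\eta_k}.
\]
\end{lemma}

\begin{proof}
Group the words $x^k$ by the set of endpoints of their joint phrases and by the
set $\calD$ of these phrases. Within a group, the $y$-component of each phrase
is fixed, and hence so are the numbers $c_w$. For each of the $c_w$ phrases with
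$y$-component $w$, there are at most $c_w$ candidates in $\calD$. The group
therefore has at most $\prod_wc_w^{c_w}=2^{k\rho_\LZ(x^k|y^k)}$ members and
contributes at most $1$ to the sum.

It remains to count the groups. With $d=k\gamma_k$, there are at most
$\sum_{j\le d}\binom kj\le(ek/d)^d$ sets of endpoints. Every nonempty prefix of
a phrase is a phrase, so $\calD$ and the empty word form a rooted tree with at
most $d+1$ nodes. Visit the nodes in breadth-first order and record, in
$\alpha\beta$ bits per node, which children are present. Omit the last node,
which is a leaf, and pad with zeros to $\alpha\beta d$ bits. This string
determines $\calD$. Hence there are at most
$(ek/d)^d\,2^{\alpha\beta d}=2^{k\eta_k}$ groups.
\end{proof}

\begin{theorem}[Achievability]
\label{thm:direct}
Suppose that $y_t=q_0(x_t,v_t)$ for some function $q_0$, and that $\calN$ is
closed under permutations of the $n/k$ blocks of length $k$. Let $x_*^n$ attain
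the maximum in~\eqref{eq:capacity}. Using shared randomness, draw
$\lceil2^{nR}\rceil$ codewords independently and uniformly from $\calT(x_*^n)$,
and decode to a codeword that minimizes $\bar\rho_k(\cdot|y^n)$. Then, for every
message and every $v^n\in\calN$,
\[
  \E[\Pe]\le\Pr\{\text{wrong message}\}
  \le2^{-n[C_k(\calN)-R-\eta_k-(\log e)/k]}.
\]
\end{theorem}

\begin{proof}
Applying one block permutation to both $x^n$ and $v^n$ applies it to $y^n$ as
well, and leaves $\bar\rho_k(x^n|y^n)$ unchanged. Since $\calN$ is closed under
these permutations, $r(\cdot)$ is constant on $\calT(x_*^n)$, with value
$r_*=\hat H_k(x_*^n)-C_k(\calN)$. The transmitted codeword thus has score at
most $r_*$, and an error requires another codeword with score at most $r_*$.

Multiplying the bounds of Lemma~\ref{lem:kraft} over the blocks gives
$\sum_{x^n}2^{-n\bar\rho_k(x^n|y^n)}\le2^{n\eta_k}$. So at most
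$2^{n(r_*+\eta_k)}$ sequences have such a score. There are at most $2^{nR}$
other codewords, and they are independent of $y^n$. The error probability is
therefore at most $2^{nR}\,2^{n(r_*+\eta_k)}/|\calT(x_*^n)|$,
and~\eqref{eq:types} completes the proof.
\end{proof}

The invertibility of $q_0(\cdot,v)$ assumed in~\cite[Theorem~5.3]{Merhav26} is
not needed.

\section{Discussion}
\label{sec:discussion}

\subsection{The Double Limit}

Fix $m$ and $s$, and let a channel and a noise set $\calN_n$ be given for each
$n$. Following~\cite{Merhav26}, put
\[
  C_\LZ\dfn\liminf_{k\to\infty}\liminf_{n\to\infty}C_k(\calN_n),
\]
where $n$ runs through the common multiples of $k$ and $m$. In this order of
limits, $\tau$, $\Gamma$ and $\eta_k$ all vanish. If codes as in
Theorem~\ref{thm:converse} exist for all large multiples $n$ of $m$, with rate
at least $R$ and $\delta\to0$, then $R\le C_\LZ$. If the hypotheses of
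Theorem~\ref{thm:direct} hold for arbitrarily large $k$ and all such $n$, then
every $R<C_\LZ$ is achieved by randomized codes with a suitable fixed $k$. The
back-off thus costs nothing in the limit.

The two theorems concern different classes of systems, since the direct part
uses shared randomness and a decoder that sees all of $y^n$. We do not address
that gap.

\subsection{Why the Two Corrections Are Needed}
\label{sec:examples}

Nothing above depends on the following examples.

\medskip\noindent
\textbf{The condition $k/m\to\infty$ is not enough for the Fano inequality.}
In~\cite[Section~5.1.4]{Merhav26}, the term $\epsilon_2(k,S)$ is taken to be
$O((\log S)/k)$, which would make that condition sufficient. Let $\beta\ge2$,
let $m$ divide $k$, and suppose that $k\le m\beta^m$. Choose $y^k$ to consist of
$k/m$ distinct $m$-blocks. By Lemma~\ref{lem:kraft}, some $x^k$ has
$\rho_\LZ(x^k|y^k)\ge\log\alpha-\eta_k$. A one-state decoder can map each
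$m$-block of $y^k$ to the corresponding block of $x^k$. Repeating the pair
periodically gives
\[
  \Pe=0,\qquad\bar\rho_k(x^n|y^n)\ge\log\alpha-\eta_k
\]
for every multiple $n$ of $k$. So no valid redundancy tends to zero along
$k=m^2$, or even along $k=m\beta^m$. This example does not settle the range
$m\sim\theta\log k$ with $0<\theta<1/\log\beta$.

\medskip\noindent
\textbf{It is not enough for the converse either.}
Let $\calY=\calX$ and $k=m^2$. Let the channel ignore the noise and apply a
permutation $\sigma$ of $\calX^m$ to every $m$-block. A one-state decoder
attains $R=\log\alpha$ with no errors. Jensen's inequality, applied under the
$k$-type of the input, gives
\[
  kC_k(\calN)\le\log S_\sigma,\qquad
  S_\sigma\dfn\sum_{x^k}2^{-k\rho_\LZ(x^k|\sigma x^k)}.
\]
Classify the words $x^k$ according to which of their $m$ sub-blocks coincide.
There are at most $m^m$ classes $\calO$. For a uniformly random $\sigma$, the
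word $\sigma x^k$ is uniform on the class of $x^k$. By Lemma~\ref{lem:kraft},
\[
  \E[S_\sigma]=\sum_{\calO}\frac1{|\calO|}\sum_{y^k\in\calO}\,
  \sum_{x^k\in\calO}2^{-k\rho_\LZ(x^k|y^k)}\le m^m2^{k\eta_k}.
\]
Hence some $\sigma$ has $C_k(\calN)\le\eta_k+(\log m)/m$ for every multiple $n$
of $k$. This bound tends to zero as $m\to\infty$, while $R=\log\alpha$.

\medskip\noindent
\textbf{The direct part needs a back-off at fixed $k$.}
In~\cite[Lemma~5.1]{Merhav26}, an overhead of $o(k)$ bits in each of $n/k$
blocks is counted as $o(n)$, which is justified only when $k\to\infty$. Fix any
$k$, take $\alpha>k$, and consider the modulo-$\alpha$ additive channel with
$\calN=\calX^n$. By~\eqref{eq:rho}, $\rho_\LZ\le\log k$ always holds. When
$k\alpha^k$ divides $n$, an input with uniform $k$-type shows that
$C_k(\calN)\ge\log(\alpha/k)>0$.

Now choose the noise and one of $M$ messages uniformly at random. The output is
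independent of the message and the codebook, so the message is recovered with
probability at most $1/M$. The symbol-error frequency does not vanish either.
Suppose that the codewords are distinct, or are drawn independently and
uniformly from a set of size at least $M$, as in~\cite{Merhav26}. Two
independent messages then receive the same codeword with probability at most
$2/M$. The transmitted word therefore has entropy at least $\log M-1$ given the
codebook and the output. Applying~\eqref{eq:classical} to each coordinate and
using concavity gives $n\phi(\E[\Pe])\ge\log M-1$. Thus no positive rate is
reliable for all messages and noise sequences, although $C_k(\calN)$ is bounded
away from zero.

\begin{thebibliography}{99}

\bibitem{CT06}
T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed.,
Wiley, 2006.

\bibitem{Fano61}
R.~M.~Fano, \emph{Transmission of Information}, MIT Press, 1961.

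\bibitem{FMG92}
M.~Feder, N.~Merhav, and M.~Gutman, ``Universal prediction of individual
sequences,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~38, no.~4,
pp.~1258--1270, 1992.

\bibitem{LZ76}
A.~Lempel and J.~Ziv, ``On the complexity of finite sequences,''
\emph{IEEE Trans.\ Inform.\ Theory}, vol.~22, no.~1, pp.~75--81, 1976.

\bibitem{LF12}
Y.~Lomnitz and M.~Feder, ``Communication over individual channels -- a general
framework,'' arXiv:1203.1406, 2012.

\bibitem{Merhav00}
N.~Merhav, ``Universal detection of messages via finite-state channels,''
\emph{IEEE Trans.\ Inform.\ Theory}, vol.~46, no.~6, pp.~2242--2246, 2000.

\bibitem{Merhav25}
N.~Merhav, ``Lempel-Ziv complexity, empirical entropies, and chain rules,''
arXiv:2506.12772, 2025.

\bibitem{MerhavKraft}
N.~Merhav, ``Generalized forms of the Kraft inequality for finite-state
encoders,'' arXiv:2601.16594, 2026.

\bibitem{Merhav26}
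N.~Merhav, ``Fano's inequality and channel capacity in the individual-sequence
regime,'' arXiv:2611.06182, 2026.

\bibitem{UK03}
T.~Uyematsu and S.~Kuzuoka, ``Conditional Lempel-Ziv complexity and its
application to source coding theorem with side information,''
\emph{IEICE Trans.\ Fundamentals}, vol.~E86-A, no.~10, pp.~2615--2617, 2003.

\bibitem{Ziv85}
J.~Ziv, ``Universal decoding for finite-state channels,''
\emph{IEEE Trans.\ Inform.\ Theory}, vol.~31, no.~4, pp.~453--460, 1985.

\bibitem{ZL78}
J.~Ziv and A.~Lempel, ``Compression of individual sequences via variable-rate
coding,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~24, no.~5, pp.~530--536,
1978.

\end{thebibliography}

\end{document}
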